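# A Square-Root Law for the Memory of Random Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact arithmetic, a generic linear recurrent network with $S$ states has memory capacity $S$. Simulations of randomly connected networks find much less, and how much such a network remembers under noise has remained open. We answer this question for Gaussian weights. If the readout noise has variance $\varepsilon$, at least polynomially small but not exponentially small, the capacity at the best stable gain is
$$(1+o(1))\,\sqrt S\,\Big(\sqrt{2\log(1/\varepsilon)+\log S}-\sqrt{\log S}\Big).$$
When $\varepsilon$ decays faster than every power of $S$, we also determine the whole memory curve, which is a step at an explicit lag. An upper bound of order $\sqrt{S\log(S/\varepsilon)}$ holds for all independent centered weights with a common variance at most $1/S$, even if the input weights are optimized. The proofs build on an idea of François, Orvieto and Bach (2025): memory is counted by the degree of a Blaschke product.

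## 1 Introduction

Drawing the recurrent weights independently at random is the standard construction in reservoir computing, and a classical initialization of recurrent neural networks. The linear version of such a network is
$$x_t=Ax_{t-1}+b\,u_t,\qquad A=gW. \tag{1}$$
Here $W\in\mathbb R^{S\times S}$ has independent centered entries of variance $1/S$, the gain $g>0$ is a tuning parameter, and $(u_t)$ is scalar white noise.

Jaeger (2002) measured the memory of (1) by the fraction $m_k$ of the variance of $u_{t-k}$ that a linear readout recovers from $x_t$. The sequence $(m_k)$ is the *memory curve*, and its sum is the *memory capacity*. Without noise the capacity is at most $S$, and it equals $S$ for almost every stable network.

The noiseless capacity therefore does not distinguish one architecture from another. White, Lee and Sompolinsky (2004) added noise, and found that shift registers and random orthogonal networks keep a capacity proportional to $S$. Their calculation does not cover independent weights. Ballarin, Grigoryeva and Ortega (2024) showed that the much smaller capacities reported for such networks come from ill-conditioning. Two questions were left open. Does a network with independent weights have a memory proportional to its size under noise, at least when its gain is tuned to the edge of stability? If not, how large is its memory, and which lags does it cover?

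Our starting point is the work of François, Orvieto and Bach (2025), who optimize a single value $m_k$ over noiseless diagonal networks. They write $m_k$ as a tail of the squared Taylor coefficients of a Blaschke product, whose degree $S$ is then the total memory available. Their matching construction places poles on a regular grid at distance about $1/k$ from the unit circle, so that each pole controls one arc of that length.

We use these two ideas to bound the memory of a noisy random network. We show that all the memory beyond a certain lag is bounded by the degree of a Blaschke product with far fewer than $S$ zeros, and we build that product on such a grid.

**Contributions.**

1. We bound the memory beyond an explicit horizon $K$, assuming only two moments of the weights. The bound holds simultaneously for all stable gains $g\le1$, all unit input vectors and all noise levels. It implies a capacity of $O(\sqrt{S\log(S/\varepsilon)})$, so the answer to the first question is negative unless the noise is exponentially small.
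2. For Gaussian weights we prove a matching lower bound, and obtain the best capacity with its exact leading constant.
3. For superpolynomially small noise we show that the memory curve is asymptotically a step at $K$. In a narrower range of noise levels, the same holds for sub-Gaussian weights with a bounded density.

In words:

> *With $S$ states and $P$ digits of precision, an optimally tuned random network remembers about $\sqrt{SP}$ inputs. To use all of its states, it needs a number of digits proportional to $S$.*

## 2 Notation and Main Results

Throughout, $S\ge16$, logarithms are natural, and $\rho(\cdot)$ is the spectral radius. The letter $C$ denotes constants that may change from line to line. They are absolute, except that for regular weights (defined below) they may depend on the law of the entries. "With high probability" means with probability tending to one as $S\to\infty$.

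**Time domain.** A gain is *stable* if $\rho(gW)<1$. We take $\|b\|=1$ and inputs of unit variance, and set
$$v_k=A^kb,\qquad G=\sum_{k\ge0}v_kv_k^\top .$$
The readout sees the stationary state of (1) plus a centered noise that is independent of the input and has covariance $\Gamma\succeq\varepsilon I$, where $0<\varepsilon<1$. The least mean squared error in recalling $u_{t-k}$ is $1-m_k$, where
$$m_k=v_k^\top(G+\Gamma)^{-1}v_k\in[0,1],\qquad M=\sum_{k\ge0}m_k=\operatorname{tr}\big(G(G+\Gamma)^{-1}\big).$$
*Readout noise* is the case $\Gamma=\varepsilon I$, which is equivalent to a ridge penalty. *State noise*, injected at every step of (1), gives $\Gamma=\varepsilon\sum_{k\ge0}A^k(A^k)^\top$.

**Frequency domain.** For a power series $f$ with scalar or vector coefficients, $\|f\|_2$ is the $\ell^2$ norm of its coefficients. A readout $w\in\mathbb C^S$ has transfer function
$$f_w(z)=\sum_{k\ge0}(w^\top v_k)z^k=\frac{n_w(z)}{q(z)},\qquad q(z)=\det(I-zA),\quad n_w(z)=w^\top\operatorname{adj}(I-zA)\,b, \tag{2}$$
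and $\|f_w\|_2^2=w^*Gw$. A *Blaschke product* of degree $d$ is a product of $d$ factors $(z-\alpha)/(1-\bar\alpha z)$ with $|\alpha|<1$. It has modulus one on the unit circle.

**Random weights.** We always assume that the entries of $W$ are independent, with mean zero and variance $1/S$. They are *Gaussian* if they are normally distributed. They are *regular* if the entries of $\sqrt S\,W$ share a fixed sub-Gaussian law with a bounded density.

**The horizon.** Define
$$L=\log\frac1\varepsilon,\qquad \tau=\sqrt{\frac{\log S}{S}},\qquad p_k=\frac{S!}{(S-k)!\,S^k}=\prod_{i=0}^{k-1}\Big(1-\frac iS\Big),$$
$$K=\#\{0\le k\le S-1:\ g^{2k}p_k>\varepsilon\}. \tag{3}$$
The factor $g^{2k}$ is the attenuation of the signal. The factor $p_k$ measures how little of $v_k$ is new relative to $v_0,\dots,v_{k-1}$.

**Overview.** Section 4 bounds the memory from above, and Section 5 bounds it from below. Together they give our two main results, which are assembled in Appendix D.

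**Theorem 1 (Square-root law).** *Let $W$ be Gaussian, let $b$ be independent of $W$, and let $\Gamma=\varepsilon I$. Suppose that $\liminf L/\log S>0$ and $L=o(S)$. Then, in probability,*
$$\frac{\sup_{g\ \mathrm{stable}}M}{\sqrt S\,\big(\sqrt{2L+\log S}-\sqrt{\log S}\big)}\longrightarrow1 .$$

For $\varepsilon=S^{-a}$ the best capacity is thus asymptotic to $(\sqrt{1+2a}-1)\sqrt{S\log S}$. For $\log S\ll L\ll S$ it is asymptotic to $\sqrt{2SL}$.

**Theorem 2 (The memory curve is a step).** *Fix $g_0\in(0,1)$ and $a\ge0$. Assume one of the following.*

- *$W$ is Gaussian, $b$ is independent of $W$, and $L/\log S\to\infty$.*
- *$W$ is regular, $b$ is uniform on the sphere and independent of $W$, and $L\ge S^c$ for a fixed $c>0$.*

*Then*
$$\frac1K\sum_{k\ge0}\big|m_k-1_{k<K}\big|\longrightarrow0$$
*in probability, uniformly over stable $g\in[g_0,1]$ and over $\varepsilon I\preceq\Gamma\preceq S^a\varepsilon I$.*

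Because the convergence is uniform, the gain may depend on $W$, as it does when $W$ is rescaled to a prescribed spectral radius.

## 3 Related Works

**Memory without noise.** The capacity bound and its generic attainment are due to Jaeger (2002). See also Gonon, Grigoryeva and Ortega (2020). Explicit memory curves are known for cycle reservoirs (Rodan and Tiňo, 2011), and Hermans and Schrauwen (2010) study the continuous-time problem. François et al. (2025) optimize one lag over the poles, and consider neither noise nor matrices with independent entries.

**Memory with noise.** Besides White et al. (2004), Ganguli, Huh and Sompolinsky (2008) study noisy linear networks through a different quantity, the Fisher memory. Couillet et al. (2016) derive random matrix limits for noisy linear reservoirs, including the memory at a fixed lag.

The closest work is Ballarin et al. (2024). They trace the numerical loss of capacity to a superexponential shrinking of the new Krylov directions, and propose a heuristic rate based on the circular law. The appearance of $p_k$ in this problem should be credited to them. The scale $\sqrt S$ also appears in Bar et al. (2025), as the time at which Glorot-initialized recurrences become unstable. To our knowledge, no earlier theorem gives a capacity $o(S)$ uniformly over stable gains, or the asymptotics of Theorems 1 and 2.

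**Tools.** Rational functions are a standard way to bound the eigenvalues of Gramians (Antoulas, Sorensen and Zhou, 2002; Beckermann and Townsend, 2017). For non-normal matrices those bounds need control of the eigenvectors or of a spectral set. Our upper bound needs neither, and it also locates the memory in time. We take the orthogonality of the coefficients of the characteristic polynomial from Bordenave, Chafaï and García-Zelada (2022). Householder reductions of Gaussian matrices are classical (see Edelman and Rao, 2005).

## 4 Upper Bound

### 4.1 Independent Weights

The coefficient of $z^k$ in the numerator of (2) has size $g^k\sqrt{p_k}$, up to powers of $S$. Above the noise level, every numerator therefore has degree about $K$. The difficulty is the denominator. Near the edge of stability $q$ can be arbitrarily small on the unit circle, and dividing by it can create long memory. The next lemma bounds the number of directions in which this can happen.

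**Lemma 1 (Blaschke minorant).** *Let $\phi$ be analytic on the open unit disk, with $|\phi|\le1$ and $|\phi(0)|\ge e^{-T}$. For every $\gamma\in(0,1]$ there is a Blaschke product $B$ of degree at most $83(T+1)/\gamma$ such that $|B(z)|\le|\phi(z)|$ for $|z|\le e^{-\gamma}$.*

The proof, in Appendix B.1, combines the classical inequalities of Jensen and Harnack with a regular grid of zeros.

**Theorem 3 (Upper bound, independent weights).** *With probability at least $1-1/S$, the following holds for all stable $g\in(0,1]$, all unit vectors $b$, all $\varepsilon\in(0,1)$ and all $\Gamma\succeq\varepsilon I$. Put $\Delta=\min\{1,\log(1/g)+\tau\}$ and $K_0=(\log S)/\Delta\le\sqrt{S\log S}$. Then*
$$\sum_{k\ge K}m_k\le C\big(K_0+\sqrt{KK_0}\big).$$
*In particular, $M\le C\sqrt{S\log(S/\varepsilon)}$.*

**Proof sketch** (full proof in Appendix B.2). Apply Lemma 1 to $q$ on the disk of radius $e^\Delta$. The readouts whose numerator vanishes at the zeros of $B$ form a subspace of codimension at most $\deg B$. On that subspace, $f_w$ extends analytically beyond the unit circle and grows like a polynomial of degree $K$. Its coefficients become negligible shortly after lag $K$. The remaining directions carry at most $\deg B$ units of memory. ∎

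The entries need not be identically distributed, and their laws may depend on $S$. Sparse and sign-valued reservoirs are therefore included.

### 4.2 Gaussian Weights at Polynomial Noise

Theorem 3 is asymptotically sharp when $L\gg\log S$. When $L$ is of order $\log S$, the powers of $S$ lost in its proof affect the leading constant. For Gaussian weights we can remove them.

**Theorem 4 (Upper bound, polynomial noise).** *Let $W$ be Gaussian, let $b$ be independent of $W$, and let $L/\log S\to a\in(0,\infty)$. Fix $x>\sqrt{1+2a}-1$. With high probability, for all stable $g$ and all $\Gamma\succeq\varepsilon I$,*
$$M\le x\sqrt{S\log S}+O(\sqrt S).$$

**Proof sketch** (full proof in Appendix B.3). In Hessenberg form, the block that follows the first $O(\sqrt{S\log S})$ coordinates is safely stable. We divide the numerator and the denominator of (2) by its characteristic polynomial. This reduces the losses to $e^{O(\sqrt{\log S})}$, and Lemma 1 then needs only $O(\sqrt S)$ zeros. ∎

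## 5 Lower Bound

Let $V_j=[v_0,\dots,v_j]$, and suppose that $\Gamma\preceq\kappa\varepsilon I$ with $\kappa\ge1$. We have $G\succeq V_jV_j^\top$, and $\lambda/(\lambda+\kappa\varepsilon)\ge1-\kappa\varepsilon/\lambda$ for $\lambda>0$. Hence, whenever $V_j$ has full column rank,
$$M\ \ge\ \operatorname{tr}\big(G(G+\kappa\varepsilon I)^{-1}\big)\ \ge\ j+1-\kappa\varepsilon\operatorname{tr}\big((V_j^\top V_j)^{-1}\big). \tag{4}$$
It remains to bound the last trace.

### 5.1 Gaussian Weights

**Theorem 5 (Lower bound, Gaussian weights).** *Let $W$ be Gaussian and let $b$ be independent of $W$. With probability at least $1-1/\log S$, for all stable $g\in(0,1]$, all $\varepsilon\in(0,1)$, all $\kappa\ge1$ and all $\varepsilon I\preceq\Gamma\preceq\kappa\varepsilon I$,*
$$M\ge(1-\eta)K-2,\qquad \eta=C\Big(\frac{\log\kappa+\log\log S}{L}+\frac1{\sqrt L}+\frac1{\log S}\Big).$$

**Proof sketch** (full proof in Appendix C.1). The trace in (4) is a sum of squared norms of Arnoldi polynomials. Each of them is a sum of orthogonal monomials in the entries of the Hessenberg form, and we count these monomials. ∎

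### 5.2 Regular Weights

**Theorem 6 (Lower bound, regular weights).** *Let $W$ be regular, and let $b$ be uniform on the sphere and independent of $W$. For every fixed $\delta>0$, the conclusion of Theorem 5 holds with high probability with $\eta=(\log\kappa+S^\delta)/L$.*

**Proof sketch** (full proof in Appendix C.2). If $f(W)b$ is small, then the polynomial $f$ is small at every eigenvalue. Lagrange interpolation and the local circular law then show that $f$ is small on the unit circle. ∎

### 5.3 Consequences for Reservoirs and Initialization

**The precision needed for full capacity.** Fix $g<1$ and let $\varepsilon=e^{-cS}$. Under the assumptions of Theorem 2, estimate (6) below shows that $M/S$ tends to the solution $x\in(0,1)$ of
$$2x\log(1/g)+x+(1-x)\log(1-x)=c$$
when $c<1+2\log(1/g)$, and to $1$ otherwise. On the exponential scale, the threshold for Jaeger's capacity $S$ is therefore $\varepsilon=(g^2/e)^S$.

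**State noise.** State noise satisfies $\Gamma\succeq\varepsilon I$, so both upper bounds apply to it. If $W$ is regular and $\rho(A)\le1-1/S$, result (R2) below gives $\Gamma\preceq S^C\varepsilon I$ with high probability, so Theorem 2 applies as well. In this model $A(G+\Gamma)A^\top\preceq G+\Gamma$, which makes $(m_k)$ nonincreasing. The convergence is then also pointwise: $m_{\lfloor xK\rfloor}$ tends to $1$ for $x<1$ and to $0$ for $x>1$.

**Random against designed recurrences.** Suppose that noiseless readouts of squared norm at most $\Lambda\ge1$ recall each of $N$ lags with mean squared error at most $1/4$. With $\Gamma=I/(4\Lambda)$ this gives $M\ge N/2$. Theorem 3 then forces
$$S\ \ge\ \frac{N^2}{C\log(S\Lambda)},$$
even if $b$ and $g\le1$ are trained. In contrast, let $A$ be $e^{-1/S}$ times the cyclic shift, with $b=e_1$ and $\Gamma=\varepsilon I$. Then $m_k\ge1/9$ for every $k<S$. Independent weights thus need quadratically more states, up to a logarithm.

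## 6 Conclusion

A linear network with independent weights does not have a memory proportional to its size unless its noise is exponentially small. For Gaussian weights we found the best capacity with its leading constant. For superpolynomially small noise we also found the memory curve.

Some cases remain open. At polynomial noise we have not determined the shape of the curve, and we have the leading constant only for readout noise. The upper bound covers sparse and discrete weights, but the lower bounds do not. All results concern linear networks with a scalar input.

## A Preliminaries

### A.1 Cited results

Let $\mu_1,\dots,\mu_S$ be the eigenvalues of $W$.

**(R1)** For Gaussian $W$, $(\rho(W)-1)/\tau\to1/2$ in probability (Rider and Sinclair, 2014).

**(R2)** For regular $W$, with high probability the eigenvalues are at pairwise distance at least $S^{-C}$, and some eigenvector matrix has condition number at most $S^C$ (Banks et al., 2020). Also $\|W\|\le3$ with high probability (Yin, Bai and Krishnaiah, 1988).

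**(R3)** (Local circular law; Alt, Erdős and Krüger, 2021.) Let $W$ be regular and fix $\delta,D>0$. Let $F$ be smooth and supported in $|z|\le5$, with $\|\nabla^2F\|_\infty\le S^D\|\nabla^2F\|_{L^1}$, where $\nabla^2$ is the Laplacian. For large $S$, uniformly in $F$, with probability at least $1-S^{-D}$,
$$\Big|\sum_sF(\mu_s)-\frac S\pi\int_{|z|\le1}F\,d^2z\Big|\le S^\delta\|\nabla^2F\|_{L^1}.$$

Theorems 3 and 5 use none of these results. Theorems 1 and 4 use only (R1).

### A.2 The horizon

The product formula for $p_k$ gives
$$p_k\le e^{-k(k-1)/(2S)},\qquad p_{j+k}\le p_jp_k,\qquad K\le2+\sqrt{2SL}\quad\text{for }g\le1. \tag{5}$$
Let $\psi(k)=-\log(g^{2k}p_k)$, and let
$$\Phi(x)=x+(1-x)\log(1-x)=\sum_{n\ge2}\frac{x^n}{n(n-1)}\le x^2 .$$
Comparing a sum with an integral gives, for $1\le k\le S$,
$$S\,\Phi\Big(\frac{k-1}S\Big)\le\psi(k)-2k\log\frac1g\le S\,\Phi\Big(\frac kS\Big). \tag{6}$$
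For $g\le1$, the sequence $\psi$ is nondecreasing and convex, with $\psi(0)=0$ and $\psi(K-1)<L$. Hence, for $\eta\in[0,1]$,
$$\psi(j)\le(1-\eta)L\qquad\text{whenever }0\le j\le(1-\eta)(K-1). \tag{7}$$

### A.3 Hessenberg form

Let $W$ be Gaussian and let $b$ be independent of it. There is an orthonormal basis in which $b=e_1$ and $W$ is an upper Hessenberg matrix $H$ with independent entries
$$H_{st}\sim N(0,1/S)\quad(s\le t),\qquad H_{i+1,i}=h_i>0,\quad Sh_i^2\sim\chi^2_{S-i}.$$
To see this, first rotate $b$ to $e_1$. Then conjugate by an orthogonal map of coordinates $2,\dots,S$ that sends the lower part of the first column to $h_1e_2$. This map depends only on the first column, so the other columns remain Gaussian and independent of it. Repeat with the next column. The curve $(m_k)$ is unchanged if $\Gamma$ is written in the same basis.

The only permutations that contribute to a Hessenberg determinant are products of cycles on intervals. Thus
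$$\det(I-zH)=\sum_{\mathcal I}\ \prod_{[s,t]\in\mathcal I}\big(-z^{t-s+1}H_{st}\,h_s\cdots h_{t-1}\big), \tag{8}$$
where $\mathcal I$ ranges over collections of disjoint nonempty intervals of indices. The same formula holds for any block of consecutive indices.

Given the $h_i$, distinct collections yield orthogonal monomials in the Gaussian entries. There are $\binom{j+r}{2r}\le(2j)^{2r}/(2r)!$ collections of $r\le j$ intervals in $\{1,\dots,j\}$. Therefore
$$\sum_{\mathcal I\text{ in }\{1,\dots,j\}}S^{-|\mathcal I|}\le e^{2j/\sqrt S}. \tag{9}$$

## B Upper Bound

### B.1 Proof of Lemma 1

Let $B_0$ be the Blaschke product formed from the zeros of $\phi$ in $|z|<e^{-\gamma/2}$, with multiplicity. The maximum principle gives $|\phi/B_0|\le1$. Hence
$$e^{-T}\le|B_0(0)|\le e^{-(\gamma/2)\deg B_0},$$
and so $\deg B_0\le2T/\gamma$. The function $h=-\log|\phi/B_0|$ is nonnegative and harmonic on $|z|<e^{-\gamma/2}$, and $h(0)\le T$.

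Divide the circle $|z|=e^{-\gamma}$ into $n=\lceil8\pi/\gamma\rceil\le27/\gamma$ equal arcs. Each arc has diameter at most $e^{-\gamma}\gamma/4$. Its distance from the circle $|z|=e^{-\gamma/2}$ is at least $e^{-\gamma}\gamma/2$. By Harnack's inequality, the maximum $t_i$ of $h$ on the $i$th arc is at most three times its minimum there. The mean value property then gives $\sum_it_i\le3nT$.

Choose a point $\alpha_i$ on the $i$th arc. For $z$ on that arc,
$$\Big|\frac{z-\alpha_i}{1-\bar\alpha_iz}\Big|\le\frac{e^{-\gamma}\gamma/4}{1-e^{-2\gamma}}=\frac{\gamma}{8\sinh\gamma}<\frac1e .$$
Define
$$B(z)=B_0(z)\prod_{i=1}^n\Big(\frac{z-\alpha_i}{1-\bar\alpha_iz}\Big)^{\lceil t_i\rceil}.$$
On the $i$th arc, $|B|\le|B_0|e^{-t_i}\le|\phi|$. Since $B/\phi$ is analytic on $|z|<e^{-\gamma/2}$, this inequality extends to the disk $|z|\le e^{-\gamma}$. Finally,
$$\deg B\le2T/\gamma+n(3T+1)\le83(T+1)/\gamma.\qquad\blacksquare$$

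### B.2 Proof of Theorem 3

**Coefficients.** Write
$$\det(I-zW)=\sum_{j=0}^Sc_jz^j,\qquad \operatorname{adj}(I-zW)=\sum_{j=0}^{S-1}D_jz^j .$$
The coefficient $c_j$ is a signed sum of $\binom Sj j!$ distinct multilinear monomials of degree $j$ in the entries of $W$. These monomials are orthogonal, so $\mathbb Ec_j^2=p_j$.

Jacobi's formula gives $(D_j)_{ts}=-\partial c_{j+1}/\partial W_{st}$. Each monomial of $c_{j+1}$ contributes to $j+1$ of these derivatives, so
$$\mathbb E\|D_j\|_F^2=(j+1)S\,p_{j+1}\le S^2p_j .$$
Apply Markov's inequality to $\sum_jc_j^2/p_j+\sum_j\|D_j\|_F^2/p_j$. With probability at least $1-1/S$,
$$c_j^2\le S^5p_j\quad\text{and}\quad\|D_j\|_F^2\le S^5p_j\qquad\text{for all }j. \tag{10}$$
This event depends only on $W$, and the rest of the proof is deterministic.

**Growth on a larger disk.** Let $R=e^\Delta$, so that $gR\le e^\tau$. By (5), for $0\le j\le S$,
$$(gR)^{2j}p_j\le\exp\Big(2\tau j-\frac{j^2}{2S}+\frac12\Big)\le S^3. \tag{11}$$
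Hence $|q(z)|\le(S+1)S^4\le S^6$ for $|z|\le R$.

Write $\|w\|_*^2=w^*(G+\Gamma)w$ and $n_w(z)=\sum_{j<S}n_jz^j$, where $n_j=g^jw^\top D_jb$. For $j<K$, we use $n_w=qf_w$ on the unit circle:
$$|n_j|R^j\le R^K\|qf_w\|_2\le S^6R^K\|w\|_* .$$
For $K\le j<S$ we have $g^{2K}p_K\le\varepsilon$. Then (5), (10) and (11) give
$$|n_j|^2R^{2j}\le S^5\|w\|^2\cdot R^{2K}g^{2K}p_K\cdot(gR)^{2(j-K)}p_{j-K}\le S^8R^{2K}\varepsilon\|w\|^2\le S^8R^{2K}\|w\|_*^2 .$$
Summing over $j$,
$$|n_w(z)|\le S^7R^K\|w\|_*\qquad\text{for }|z|\le R. \tag{12}$$

**Dividing by $q$.** Let $\gamma=\frac\Delta2\min\{1,\sqrt{K_0/K}\}$. Apply Lemma 1 to $\phi(z)=q(Rz)/S^6$, with $T=6\log S$, and let $B$ be the resulting product. Let $\mathcal W\subseteq\mathbb C^S$ be the subspace of those $w$ for which $n_w(Rz)$ vanishes at the zeros of $B$, with multiplicity. Its codimension is at most $\deg B$.

For $w\in\mathcal W$, the maximum principle and (12) give $|n_w(Rz)|\le S^7R^K\|w\|_*|B(z)|$ on the unit disk. Since $|B|\le|\phi|$ on the smaller disk, the rational function $f_w$ has no pole in $|z|\le e^{\Delta-\gamma}$ and is bounded there by $SR^K\|w\|_*$. Cauchy's estimate gives
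$$|w^\top v_k|\le S\,e^{\Delta K-(\Delta-\gamma)k}\|w\|_* .$$
Take $J=\lceil(2\gamma K+5\log S)/\Delta\rceil$. We have $\gamma\le\Delta/2$ and $(1-e^{-\Delta})^{-1}\le2/\tau\le S^2$. Thus
$$\sum_{k\ge K+J}|w^\top v_k|^2\le S^4e^{2\gamma K-\Delta J}\|w\|_*^2\le\frac1S\|w\|_*^2\qquad\text{for }w\in\mathcal W. \tag{13}$$

**Counting.** Let $G'=\sum_{k\ge K+J}v_kv_k^\top$. The eigenvalues of $(G+\Gamma)^{-1/2}G'(G+\Gamma)^{-1/2}$ lie in $[0,1]$, and their sum is $\sum_{k\ge K+J}m_k$. By (13) and the min–max principle, at most $\deg B$ of them exceed $1/S$. Therefore
$$\sum_{k\ge K}m_k\le J+\deg B+1\le C\Big(\frac{\gamma K}\Delta+\frac{\log S}\gamma\Big)\le C\big(K_0+\sqrt{KK_0}\big).$$
The bound on $M$ follows from $m_k\le1$ and (5). ∎

### B.3 Proof of Theorem 4

**Lemma 2.** *Let $H$ be the Hessenberg model of Appendix A.3 with $S$ replaced by $n$. Then, for all $m\ge0$,*
$$\frac1n\,\mathbb E\|H^m\|_F^2=\mathbb E\|H^me_1\|^2\le e^{26m^2/n}.$$

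**Proof.** The equality follows from the rotation invariance of the underlying Gaussian matrix.

For the inequality, expand $\|H^me_1\|^2$ over pairs of paths of length $m$ that start at $1$. A step is either a *climb* $i\to i+1$, of weight $h_i$, or a *jump* $t\to s\le t$, of weight $H_{st}$ and size $t-s+1$. Along one path the sizes sum to at most $m$.

We have $\mathbb Eh_i^k\le(1+k/n)^{k/2}\le e^{k^2/(2n)}$. The climbs of a pair of paths therefore contribute at most $e^{2m^2/n}$ in expectation. By Wick's formula, an odd number of jumps contributes zero. A set of $2r$ jumps contributes $n^{-r}$ for each pairing that matches equal entries.

List the jumps in order, those of the first path first. A pair of paths together with such a pairing is determined by:

- the number of jumps in the first path, with at most $2r+1\le3^r$ choices;
- the pairing, with at most $2^rr!$ choices;
- the times of the $r$ jumps that come first in their pair, with at most $\binom{2m}r$ choices;
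- the sizes of these jumps, with at most $\binom{2m}r$ choices.

Indeed, a jump that comes second in its pair uses a known entry, and it occurs when the path has climbed to the starting point of that entry. The number of configurations is thus at most $(24m^2)^r/r!$. Multiplying by $n^{-r}$ and summing over $r$ gives $e^{24m^2/n}$. ∎

We now prove the theorem. Since $M$ decreases as $\Gamma$ increases, we may take $\Gamma=\varepsilon I$. The assumption on $x$ says that $x+x^2/2>a$. Choose $\eta\in(0,1/4)$ with $(1-2\eta)x+x^2/2>a$, and put $k=\lceil x\sqrt{S\log S}\rceil$.

By (R1), with high probability every stable gain satisfies $g\le e^{-(1/2-\eta)\tau}$. By (5), there is then a fixed $c>0$ such that, for large $S$,
$$g^{2k}p_k\le\varepsilon S^{-c}. \tag{14}$$
Below, implied constants may depend on $x$.

**A stable trailing block.** Let $N=\lceil\sqrt{S\log S}\rceil$ and $\ell=\max\{k,55N\}$. For large $S$ we have $\ell\le S/2$. Write $H_{>j}$ for the block of $H$ with indices above $j$, and set $H'=H_{>\ell}$. This block is $\sqrt{1-\ell/S}$ times the model of size $S-\ell$. Lemma 2 gives
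$$\mathbb E\|H'^me_1\|^2\le e^{-m\ell/S+52m^2/S}.$$
The right side is at most $1$ for $m\le N$, and at most $S^{-3}$ for $m=N$. By the Frobenius identity in Lemma 2 and Markov's inequality, with high probability $\|H'^N\|\le1/2$ and
$$y'(z)=(I-zH')^{-1}e_1\ \text{ is analytic on }|z|\le1,\qquad\|y'\|_2^2\le N\log S .$$
We condition on such an $H'$.

**A better denominator.** For $0\le j\le\ell$, let
$$r_j(z)=\frac{\det(I-zH_{>j})}{\det(I-zH')}.$$
These functions are analytic on $|z|\le1$ and equal to $1$ at the origin. Let $y(z)=(I-zH)^{-1}e_1$. Cramer's rule gives
$$y_{j+1}=z^jh_1\cdots h_j\,\frac{\det(I-zH_{>j+1})}{\det(I-zH)},$$
and a similar formula for $y'$. Hence
$$r_0\,y_{j+1}=z^jh_1\cdots h_j\,r_{j+1}\quad(j<\ell),\qquad r_0\,(y_{\ell+1},\dots,y_S)=z^\ell h_1\cdots h_\ell\,y' . \tag{15}$$

Expand the numerator of $r_j$ by (8). If no interval contains both $\ell$ and $\ell+1$, the intervals above $\ell$ sum to $\det(I-zH')$, which cancels. Otherwise exactly one interval $[s,t]$ has $s\le\ell<t$. Summing over $t$ and over the intervals above $t$, and dividing by $\det(I-zH')$, gives the factor
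$$-z^{\ell-s+2}h_s\cdots h_\ell\sum_{t>\ell}H_{st}\,y'_{t-\ell}(z).$$
The resulting monomials in the Gaussian entries of the first $\ell$ rows are orthogonal, and $\mathbb Eh_i^2\le1$. By (9),
$$\mathbb E\big[\|r_j\|_2^2\mid H'\big]\le e^{2\ell/\sqrt S}\Big(1+\frac\ell S\|y'\|_2^2\Big)=e^{O(\sqrt{\log S})}.$$

By (15), the vector function $Y=z^{-k}r_0\,(y_{k+1},\dots,y_S)$ is analytic on $|z|\le1$. The product $h_1\cdots h_j$ is independent of $r_{j+1}$, and its second moment is $p_{j+1}\le p_k$ for $j\ge k$. Markov's inequality now gives, with high probability,
$$\|r_0\|_2^2\le e^{O(\sqrt{\log S})},\qquad\|Y\|_2^2\le\sqrt S\,p_k\,e^{O(\sqrt{\log S})}. \tag{16}$$

**Counting.** Let $F$ be the outer function with boundary modulus $\max\{1,|r_0|\}$. Then $|F|\ge\max\{1,|r_0|\}$ on the disk, and $\log|F(0)|\le\frac12\log(1+\|r_0\|_2^2)$. Apply Lemma 1 to $r_0/F$ with $\gamma=\tau/4$. We obtain a Blaschke product $B$ of degree $O(\sqrt S)$ with $|B|\le|r_0|$ on $|z|\le e^{-\tau/4}$. This disk contains the circle $|z|=g$ for every stable $g$.

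Let $\mathcal W$ consist of the vectors $w$ supported on the coordinates above $k$ for which $w^\top Y$ vanishes at the zeros of $B$, with multiplicity. Its codimension is at most $k+\deg B$. For $w\in\mathcal W$ we have $f_w(z)=(gz)^k(w^\top Y/r_0)(gz)$, and so
$$w^*Gw\le g^{2k}\|w^\top Y/B\|_2^2=g^{2k}\|w^\top Y\|_2^2 .$$
Summed over an orthonormal basis of $\mathcal W$, the right side is at most $g^{2k}\|Y\|_2^2$.

Now use $G(G+\varepsilon I)^{-1}\preceq G/\varepsilon$ on $\mathcal W$, and $G(G+\varepsilon I)^{-1}\preceq I$ on its orthogonal complement. With (14) and (16), this gives
$$M\le k+\deg B+\frac{g^{2k}\|Y\|_2^2}{\varepsilon}\le k+O(\sqrt S).\qquad\blacksquare$$

## C Lower Bound

### C.1 Proof of Theorem 5

Work in the basis of Appendix A.3. Let $H_{\le i}$ be the leading $i\times i$ block of $H$, and set
$$\pi_0=1,\qquad\pi_i(z)=\frac{\det(zI-H_{\le i})}{h_1\cdots h_i}.$$
For $m<i$, the vector $H^me_1$ equals $H_{\le i}^me_1$ padded with zeros. For $m=i$ there is the additional term $h_1\cdots h_ie_{i+1}$. The Cayley–Hamilton theorem therefore gives $\pi_i(H)e_1=e_{i+1}$.

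The matrix $V_j$ is zero below its first $j+1$ rows. By the identity just proved, the columns of the inverse of its top block are the coefficient vectors of $\pi_i(z/g)$ for $i\le j$. Hence
$$\operatorname{tr}\big((V_j^\top V_j)^{-1}\big)\le\sum_{i\le j}g^{-2i}\|\pi_i\|_2^2 . \tag{17}$$

After division by $h_1\cdots h_i$, each term of (8) contains a subset of the factors $h_s^{-1}$. For $s\le S-3$ we have $\mathbb Eh_s^{-2}=S/(S-s-2)\ge1$. Orthogonality and (9) give, for $i\le S-3$,
$$\mathbb E\|\pi_i\|_2^2\le e^{2i/\sqrt S}\prod_{s=1}^i\frac S{S-s-2}\le\frac{e^{2i/\sqrt S}}{p_i}\Big(\frac S{S-i-2}\Big)^3\le\frac{Ce^{3i/\sqrt S}}{p_i}.$$
In the last step, the cube is bounded by a constant if $i\le S/2$, and by $S^3\le Ce^{i/\sqrt S}$ otherwise.

Put $Z_i=\|\pi_i\|_2^2\,p_i\,e^{-3i/\sqrt S}$. With probability at least $1-1/\log S$,
$$\sum_{i\le S-3}\frac{Z_i}{i+1}\le C\log^2S .$$
On this event, (17) gives, for all $j\le S-3$ and all $g\le1$,
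$$\operatorname{tr}\big((V_j^\top V_j)^{-1}\big)\le C(j+1)(\log S)^2\,e^{\psi(j)+3j/\sqrt S}. \tag{18}$$

For a sufficiently large constant $C_1$, let
$$\eta_0=\frac{\log\kappa+3\log\log S+3\sqrt{2L}+C_1}{L}.$$
If $\eta_0\ge1$ there is nothing to prove. Otherwise take $j=\min\{\lfloor(1-\eta_0)(K-1)\rfloor,\,S-3\}$.

By (7), $\psi(j)\le(1-\eta_0)L$. By (5), $j/\sqrt S\le1+\sqrt{2L}$. So $\kappa\varepsilon$ times the right side of (18) is at most $(j+1)/\log S\le K/\log S$. Since $j+1\ge(1-\eta_0)K-2$, inequality (4) yields
$$M\ge\Big(1-\eta_0-\frac1{\log S}\Big)K-2.\qquad\blacksquare$$

### C.2 Proof of Theorem 6

Let $\chi(z)=\det(zI-W)$ and $\beta=\delta/6$. We work on the events (10) and (R2), with $S$ large.

**The derivative at the eigenvalues.** Define
$$U(z)=\frac1\pi\int_{|\zeta|\le1}\log|z-\zeta|\,d^2\zeta .$$
This equals $(|z|^2-1)/2$ for $|z|\le1$, and $\log|z|$ otherwise. We claim that, with high probability,
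$$\log|\chi'(\mu_s)|\ge S\,U(\mu_s)-S^{2\beta}\qquad\text{for all }s. \tag{19}$$

Let $\lambda$ be the convolution of $\log|\cdot|$ with a fixed smooth radial probability density, rescaled to have support in $|z|\le S^{-1/2}$. Then $\lambda\ge\log|\cdot|$, with equality outside that disk. Inside it, $\lambda\le0$. Also $\lambda$ is $C\sqrt S$-Lipschitz.

For each $z_0$ in an $S^{-2}$-net of $|z|\le3$, apply (R3) with exponent $\beta$ to two functions:

- $\lambda(\cdot-z_0)$ times a fixed smooth cutoff that equals one on $|z|\le4$;
- a rescaled nonnegative bump that equals one within $2S^{-1/2}$ of $z_0$ and vanishes beyond $3S^{-1/2}$.

Both have a Laplacian with $L^1$ norm of order one and supremum $O(S)$. A union bound and the Lipschitz estimate show that, with high probability, for all $|z|\le3$,
$$\sum_t\lambda(\mu_t-z)\ge S\,U(z)-CS^\beta,\qquad\#\{t:|\mu_t-z|\le S^{-1/2}\}\le CS^\beta .$$
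Take $z=\mu_s$. The eigenvalues farther than $S^{-1/2}$ from $\mu_s$ contribute at least $SU(\mu_s)-CS^\beta$ to $\log|\chi'(\mu_s)|$. By (R2), each closer eigenvalue other than $\mu_s$ contributes at least $-C\log S$. This proves (19).

**Interpolation.** Choose a unit left eigenvector $l_s$ for each $\mu_s$. Its real or imaginary part has norm at least $1/\sqrt2$, so
$$\mathbb P\big(|l_s^*b|\le S^{-3}\mid W\big)\le CS^{-5/2}.$$
By a union bound, with high probability $|f(\mu_s)|\le S^3\|f(W)b\|$ for all $s$ and all polynomials $f$.

Let $\deg f\le j\le S-1$, and put $n=S-1-j$. Lagrange interpolation gives
$$z^nf(z)=\sum_s\frac{\mu_s^nf(\mu_s)}{\chi'(\mu_s)}\cdot\frac{\chi(z)}{z-\mu_s}. \tag{20}$$
Each coefficient of $\chi(z)/(z-\mu_s)$ has the form
$$\sum_{i\le t}c_i\mu_s^{t-i}=-\sum_{i>t}c_i\mu_s^{t-i}.$$
Use the first expression if $|\mu_s|\le1$ and the second otherwise. In both cases (10) bounds the coefficient by $S^4$.

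For $|\mu|\ge1$ we have $|\mu|^{2n}e^{-2SU(\mu)}\le1$. For $|\mu|\le1$, the inequality $t^ne^{-t}\le n!$ with $t=S|\mu|^2$ gives
$$|\mu|^{2n}e^{-2SU(\mu)}\le\frac{e^Sn!}{S^n}=\frac{e^SS!}{S^S}\cdot\frac1{p_{j+1}}\le\frac{eS^{3/2}}{p_j}.$$
Substituting these bounds and (19) into (20), we obtain
$$\|f\|_2^2\le e^{S^{3\beta}}\,\frac{\|f(W)b\|^2}{p_j}.$$
Hence the least eigenvalue of $V_j^\top V_j$ is at least $e^{-\psi(j)-S^{\delta/2}}$, for every $j\le S-1$ and every $g\le1$.

If $\eta\ge1$ there is nothing to prove. Otherwise take $j=\lfloor(1-\eta)(K-1)\rfloor$. By (7), the last term of (4) is at most $Se^{S^{\delta/2}-S^\delta}\le1$. Thus $M\ge j\ge(1-\eta)K-2$. ∎

## D Proofs of the Main Results

**Proof of Theorem 1.** Let $k_*$ be the denominator in the statement. It is the positive root of
$$k\tau+\frac{k^2}{2S}=L,$$
and it satisfies $k_*\to\infty$ and $k_*=o(S)$.

For the lower bound, fix $\eta\in(0,1/3)$ and take $g=e^{-(1/2+\eta)\tau}$. By (R1), this gain is stable with high probability. We have $\Phi(x)\sim x^2/2$ as $x\to0$. So for large $S$ and $k\le(1-3\eta)k_*$, estimate (6) gives
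$$\psi(k)\le(1+2\eta)\Big(k\tau+\frac{k^2}{2S}\Big)\le(1+2\eta)(1-3\eta)L<L .$$
Hence $K\ge(1-3\eta)k_*$. Theorem 5 with $\kappa=1$ gives $M\ge(1-3\eta-o(1))k_*$ with high probability, and $\eta$ is arbitrary.

For the upper bound, it suffices to treat subsequences along which $L/\log S$ has a limit in $(0,\infty]$. If the limit is finite, Theorem 4 applies. If it is infinite, then $k_*\sim\sqrt{2SL}$. By (R1), with high probability all stable gains are below one. Theorem 3, with (5) and $K_0\le\sqrt{S\log S}=o(k_*)$, then gives $M\le(1+o(1))k_*$ for all of them. ∎

**Proof of Theorem 2.** Since $0\le m_k\le1$,
$$\sum_{k\ge0}\big|m_k-1_{k<K}\big|=K-M+2\sum_{k\ge K}m_k . \tag{21}$$

We first show that $K/K_0\to\infty$, uniformly in $g\in[g_0,1]$. For such gains, $\log(1/g)\le\Delta\max\{1,\log(1/g_0)\}$. Fix $t\ge1$ and let $k=\lceil tK_0\rceil$, which is less than $S$ for large $S$. By (6),
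$$\psi(k)\le2k\log\frac1g+\frac{k^2}S=O_{t,g_0}(\log S).$$
This is less than $L$ for large $S$, so $K>tK_0$. Since $K_0\ge\log S$, we also have $K\to\infty$.

Theorem 3 now shows that the last term of (21) is $o(K)$. Theorem 5 in the Gaussian case, or Theorem 6 with $\delta=c/2$ in the regular case, gives $K-M\le o(K)$ with $\kappa=S^a$. The events in these theorems do not depend on $g$ or $\Gamma$, so the convergence is uniform. ∎
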